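# An Approximation Scheme for Adaptive Multicast Pricing at Any Fixed Profit Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service provider makes take-it-or-leave-it offers in a prescribed sequence of rounds, adapts its prices to earlier answers, and pays for serving everyone who accepts. We assume independent utilities with explicitly given finite supports, and a monotone submodular cost, such as the cost of multicasting along fixed routes in an arbitrary network. For every fixed $\epsilon>0$ we give a randomized polynomial time pricing policy which, whenever the optimal expected profit is positive, falls short of it by at most $\epsilon$ times the expected revenue of the optimal policy. This is a polynomial time approximation scheme whenever the optimal policy keeps at least a fixed fraction of its revenue as profit. Without a margin assumption, no constant factor is achievable unless PSPACE = BPP. The proof shows that an optimal policy, after being smoothed by noise and then squared, is still nearly optimal and is close to a polynomial of constant degree.

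## 1 Introduction

We consider a provider who sells a multicast transmission by posting prices. Each user has a private utility, drawn independently from a known distribution, and accepts any price that does not exceed it. The users are approached in rounds, and a price may depend on the answers from earlier rounds. At the end the provider pays for every link needed by some accepting user. More generally, it pays a monotone submodular function of the accepting set. We want prices that maximize the expected profit.

Mehta, Shenker and Vazirani [MSV06] posed this problem for a single round on a tree. They showed that optimal prices are a fixed point of coordinate ascent, and proved convergence for exponential and uniform utilities when the edges are cheap enough. They also pointed to networks other than trees as an obstacle for their method. With one round, the expected profit is a supermodular function of the prices, so additive approximations are now available from submodular minimization [Bac19]. With many rounds, a solution is an exponentially large decision tree.

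Adaptivity can decide whether there is any profit at all. Put two users behind one link of cost 5. The first has utility 3 with probability $q\le 1/2$, and utility 0 otherwise. The second always has utility 3. No fixed pair of prices has positive expected profit. A provider who asks the first user for 3, and approaches the second only after a sale, earns expected profit $q$ on expected revenue $6q$.

Multicast pricing was first studied as a cost sharing problem [FPS01]. Fiat, Goldberg, Hartline and Karlin [FGHK02] turned to profit. Without knowing the distributions, they obtain a constant factor of their benchmark, provided that there is competition at every node and the optimal profit is large enough compared with its cost. We too use a profit margin, but any positive constant will do.

Approximating the best sequential policy has mostly been studied with supply constraints in place of shared costs. Approximation schemes are known for identical units [CEG+10] and for some laminar constraints [ANSS19, DP24]. For matchings [PPSW21] and graphic matroids [DP24], some constant factor is PSPACE-hard. The closest techniques for our problem are the recursive gradient methods of Cetin, Chen and Goldberg [CCG25] and of Zhang and Jaillet [ZJ25] for multistage convex programs. The former covers online bipartite independent set with bounded degrees, which is a cut problem like ours. These methods allow correlated inputs, which we do not. Their error is additive: $\epsilon n$ for $n$ stages whose data have unit size.

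The main difficulty is to avoid an error of that kind. As the example shows when $q$ is small, the optimal profit can be exponentially smaller than the utilities and costs, even when the margin is good. The provider must then find the rare situations in which selling pays, and lose almost nothing in all the others.

**Results:** Let $\mathrm{OPT}>0$ be the best expected profit for the given rounds, and let $R^*$ be the expected revenue of an optimal policy. For independent, finitely supported utilities and any monotone submodular cost, we give a randomized policy with expected profit at least
$$\mathrm{OPT}-\epsilon R^*.$$
It runs in time $b^{O(\epsilon^{-1}\log \epsilon^{-1})}$ on inputs of length $b$ (Theorem 6). Nothing is assumed about the magnitudes of utilities, costs or probabilities, or about the number of rounds. If $\mathrm{OPT}/R^*$ is bounded below by a constant, we get a multiplicative approximation scheme. To our knowledge it is the first for adaptive pricing with general submodular costs.

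We then look at particular networks, with one user per round. On a tree the exact optimum takes $O(n^2)$ single user computations (Theorem 7). With fixed routes in a DAG, it is PSPACE-hard under Turing reductions to decide whether any profit is possible, and the margin assumption cannot simply be dropped (Theorem 8). In the same setting, a running time polynomial in $1/\epsilon$ would give a fully polynomial randomized approximation scheme (FPRAS) for counting bipartite independent sets (Theorem 9).

Our algorithm optimizes over polynomials of constant degree. Polynomial decision rules are an established tool in stochastic programming [BK11], and the passage from noise stability to $L_1$ polynomial regression comes from learning theory [KKMS08]. We add two steps. A squaring argument uses optimality to make the approximation error proportional to $R^*$. A rounding argument keeps that error from being magnified by expensive links.

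Section 2 defines the problem. Section 3 gives the approximation scheme. Section 4 treats particular networks, with two proofs deferred to the appendices.

## 2 The Adaptive Profit Maximization Problem

Let $N=\{1,\dots,n\}$ be the users. The utilities $u_j\ge 0$ are independent, and each distribution is given as a finite list of rational values and probabilities. Serving $S\subseteq N$ costs $C(S)$, where $C(\emptyset)=0$ and $C$ is monotone and submodular. We write $C(S\mid A)=C(S\cup A)-C(A)$. The function $C$ is given by a value oracle, and the input length $b$ includes a bound on the bit length of its rational values.

The main example is multicast with *fixed routes*. Here each user has a prescribed path from the provider, and $C(S)$ is the total cost of the links on the paths of the users in $S$.

**Definition 1** *A* schedule *is an ordered partition of $N$ into rounds $N_1,N_2,\dots$. A* policy *offers a price, possibly $\infty$, to each user of the current round. The prices may depend on its own coins and on the answers in earlier rounds. User $j$ accepts iff $u_j$ is at least his price. The* revenue *is the sum of the accepted prices, and the* profit *is the revenue minus the cost of the accepting set.*

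A price can always be raised to a support point or to $\infty$ without changing the answer. So only finitely many deterministic policies matter, and an optimal one exists.

**Definition 2** $\mathrm{OPT}$ *is the largest expected profit of a policy, and $R^*$ is the least expected revenue of an optimal policy. If $\mathrm{OPT}>0$, the* margin *is $\mathrm{OPT}/R^*$.*

**The Adaptive Profit Maximization Problem:** Given the distributions, the cost function and the schedule, compute prices round by round so as to maximize the expected profit.

One round on a tree is the problem of [MSV06]. As usual, our algorithms may sample exactly from explicit rational distributions.

We first replace prices by Myerson's ironed virtual values [Mye81]. Let $r_j$ be the least concave function on $[0,1]$ lying above $(0,0)$ and the points $(\Pr[u_j\ge a],\,a\Pr[u_j\ge a])$, for $a$ in the support of $u_j$. A lottery over two prices can sell with any given probability $q$ and earn $r_j(q)$.

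The *weight* of user $j$ is $w_j=\max\{0,r_j'(v_j)\}$, where the $v_j$ are independent and uniform on $[0,1]$. It takes no more values than $u_j$ does. Let $\mu$ be the product distribution of $w=(w_1,\dots,w_n)$, and put $w(S)=\sum_{j\in S}w_j$. Let $I_j$ consist of $j$ and all users of earlier rounds.

**Definition 3** *A* selection rule *is a random set $S$ in which the membership of each $j$ is determined by $w_{I_j}$ and by coins independent of $w$. Its* profit *is $E[w(S)-C(S)]$.*

**Lemma 1** *Every selection rule can be turned, with polynomial overhead, into a policy with at least the same expected profit. Moreover, some deterministic selection rule $S^*$ has profit $\mathrm{OPT}$ and $E[w(S^*)]\le R^*$.*

**Proof:** Take a rule and fix its coins. Since $C$ is monotone, we may assume it never selects a user of weight zero. The policy keeps fictitious weights for the users of earlier rounds. Given these, let $B$ be the set of values of $w_j$ at which the rule selects $j$, and let $q=\Pr[w_j\in B]$. Since $q\le\Pr[w_j>0]$ and $r_j'$ is nonincreasing,
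$$E[w_j\mathbf 1(w_j\in B)]\le\int_0^q r_j'(v)\,dv=r_j(q).$$
Offer $j$ an independent lottery that sells with probability $q$ and earns $r_j(q)$. Then draw the fictitious $w_j$ conditioned on $B$ if he accepts, and on its complement otherwise. The fictitious weights have law $\mu$, and the accepting set is the selected set. This proves the first claim. In particular, no rule has profit above $\mathrm{OPT}$.

Conversely, take an optimal policy with revenue $R^*$. Couple $u_j$ with $v_j$ so that $j$ accepts price $a$ iff $v_j\le q$, where $q=\Pr[u_j\ge a]$. This offer earns
$$aq\le r_j(q)\le E[w_j\mathbf 1(v_j\le q)].$$
Each $v_j$ can be generated from $w_j$ and a coin. So the accepting set $S$ is a selection rule with the same cost and with $E[w(S)]\ge R^*$. By the first claim, equality holds and the profit of $S$ is $\mathrm{OPT}$. Almost every fixing of its coins then has profit $\mathrm{OPT}$, and one of these has expected weight at most $R^*$. $\square$

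## 3 A Polynomial Method

Assume $\mathrm{OPT}>0$ throughout this section. Fix a rational $\eta\in(0,1/2)$ and put
$$L=9/\eta^2,\qquad d=\lceil \eta^{-1}\ln(2L/\eta)\rceil,\qquad D=2d+1 .$$
Let $U=C(N)+\sum_j\max w_j$. The quantity $w(S)-C(S)$ always lies in a fixed interval of length $U$.

Let $\zeta$ be the product of $\eta$, the least positive value of any weight, and the least probability of an outcome of $w$. The rule $S^*$ sometimes selects a user of positive weight, so $\zeta\le\eta R^*$. Also, $\log(U/\zeta)$ is polynomial in $b$ and $\log(1/\eta)$.

We use two standard tools.

*The Lovász extension* [Lov83]. For $z\in[0,1]^n$ let $\hat C(z)=\int_0^1C(\{j:z_j>\theta\})\,d\theta$. This function is convex and piecewise linear, and agrees with $C$ on indicator vectors. The greedy algorithm gives a separation oracle for its epigraph, so linear programs involving this epigraph can be solved in polynomial time [GLS88].

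*The Efron–Stein decomposition* [OD14, Chapter 8]. Any function $f(w)$ is the sum of the orthogonal components
$$f_J=\sum_{K\subseteq J}(-1)^{|J\setminus K|}E[f\mid w_K],\qquad J\subseteq N.$$
The component $f_J$ depends only on $w_J$. Its $L_1$ and $L_\infty$ norms are at most $2^{|J|}$ times those of $f$. If $f$ depends only on $w_K$, then $f_J=0$ unless $J\subseteq K$. If $w'$ is obtained from $w$ by redrawing each coordinate independently with probability $\eta$, then $E[f(w')\mid w]=\sum_J(1-\eta)^{|J|}f_J(w)$.

### 3.1 Smoothing and Squaring

For a vector-valued function $x(w)$, define
$$\|x\|=\sum_jE\big[w_j|x_j(w)|\big].$$
If $x$ takes values in $[0,1]^n$, also define $\Pi(x)=E[w\cdot x-\hat C(x)]$.

A *pattern* $\sigma$ assigns values in their supports to at most $D$ of the weights. Let $\chi_\sigma(w)$ indicate that $w$ agrees with $\sigma$. Let $Q\le(b+1)^D$ be the number of patterns, including the empty one.

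**Definition 4** *A* plan *is a vector $p=(p_1,\dots,p_n)$ of polynomials $p_j=\sum_\sigma c_{j,\sigma}\chi_\sigma$ with $|c_{j,\sigma}|\le 6^D$. The sum is over the patterns whose domain contains $j$ and is contained in $I_j$.*

A plan has at most $nQ$ coefficients, and $p_j$ depends only on $w_{I_j}$. Its values need not lie in $[0,1]$.

**Lemma 2** *There are a function $z^*(w)\in[0,1]^n$ and a plan $p^*$ with*
$$\Pi(z^*)\ge \mathrm{OPT}-2\eta R^*,\qquad \|z^*\|,\|p^*\|\le R^*,\qquad \|z^*-p^*\|\le \eta R^*/L .$$

**Proof:** Let $w'$ be the noisy copy of $w$ described above. Let $Y$ consist of the users in $S^*(w')$ whose own weight was not redrawn, and set $y_j(w)=\Pr[j\in Y\mid w]$. Then $y_j$ depends only on $w_{I_j}$.

The vector $w'$ has law $\mu$ and is independent of the set of redrawn coordinates. Hence $E[w\cdot y]=(1-\eta)E[w(S^*)]$. Convexity and monotonicity give $E[\hat C(y)]\le E[C(Y)]\le E[C(S^*)]$. Therefore
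$$\Pi(y)\ge\mathrm{OPT}-\eta R^*.$$

Put $z^*_j=y_j^2$, so that $\|z^*\|\le\|y\|\le R^*$. For each $s\in[0,1]$, the set $\{j:y_j>s\}$ is a selection rule. Its profit $\pi(s)$ is therefore at most $\mathrm{OPT}$. By the definition of $\hat C$,
$$\Pi(y)=\int_0^1\pi(s)\,ds,\qquad \Pi(z^*)=\int_0^1\pi(\sqrt\theta)\,d\theta=\int_0^1 2s\,\pi(s)\,ds .$$
Since $\mathrm{OPT}-\pi(s)\ge0$, we get
$$\mathrm{OPT}-\Pi(z^*)=\int_0^12s\,(\mathrm{OPT}-\pi(s))\,ds\le 2(\mathrm{OPT}-\Pi(y))\le2\eta R^* .$$

It remains to approximate $z^*$. Fix $j$ and a value $a$ of $w_j$. Let $f$ be the indicator of $j\in S^*$ when $w_j=a$, viewed as a function of the weights of earlier rounds. When $w_j=a$, we have $y_j=\sum_J(1-\eta)^{|J|+1}f_J$. Let $g$ be the part of this sum with $|J|\le d$.

By orthogonality, $y_j$ and $g$ have $L_2$ norm at most $\|f\|_2$, and $\|y_j-g\|_2\le e^{-\eta d}\|f\|_2$. Since $f$ is an indicator, $\|f\|_2^2=E[f]$. So $E[g^2]\le E[f]$, and by Cauchy–Schwarz,
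$$E|y_j^2-g^2|\le\|y_j-g\|_2\,\|y_j+g\|_2\le 2e^{-\eta d}E[f]\le(\eta/L)\,E[f]. \tag{1}$$

Define $p^*_j=g^2$ when $w_j=a$. Multiply the last two bounds by $a\Pr[w_j=a]$ and sum over $a$ and $j$. This gives the claims on $\|p^*\|$ and $\|z^*-p^*\|$.

Finally, $g$ is a combination of patterns of size at most $d$, with coefficients of absolute value at most $2^d$. A pattern of size at most $2d$ is the union of at most $3^{2d}$ ordered pairs of patterns. So the coefficients of $g^2$ are bounded by $6^{2d}$. Adding the condition $w_j=a$ to each pattern shows that $p^*$ is a plan. $\square$

Squaring is what makes the error relative. Approximating $y_j$ itself by $g$ gives an error bound proportional to $\sqrt{E[f]}$, which is useless for a user who is rarely served. In (1) the bound is proportional to $E[f]$.

### 3.2 From a Plan to a Selection Rule

A small error in a plan may open a very expensive link. We therefore score a plan as if it could be corrected after all weights are known, at a penalty. For $x\in\mathbf R^n$ let
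$$\Phi(w,x)=\max_{z\in[0,1]^n}\Big\{(1-2\eta)\,w\cdot z-\hat C(z)-L\sum_jw_j|z_j-x_j|\Big\}, \tag{2}$$
and let $G(p)=E[\Phi(w,p(w))]$. Taking $z=z^*(w)$ in (2), Lemma 2 gives
$$G(p^*)\ge \mathrm{OPT}-5\eta R^*. \tag{3}$$

The real provider cannot cancel a sale. The next lemma shows that rare cancellations would not save much, even if they were chosen with hindsight. Charging by marginal costs is familiar from contention resolution [CVZ14], and the doubling inequality in the proof is that of Bollobás and Thomason [BT87].

**Lemma 3** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. Let $A$ be a random set whose elements are included independently. Let $B\subseteq A$ be any random subset with $\Pr[j\in A\setminus B]\le\delta\Pr[j\in A]$ for all $j$. Then*
$$E[f(B)]\ge(1-2\sqrt\delta)\,E[f(A)].$$

**Proof:** Give the elements independent uniform times $t_j\in[0,1]$, independent of $(A,B)$. Let $A_j=\{i\in A:t_i<t_j\}$ and $m_j=f(\{j\}\mid A_j)\ge0$. Then $f(A)=\sum_{j\in A}m_j$, and submodularity gives $f(B)\ge\sum_{j\in B}m_j$. So it suffices to prove, for each $j$ with $\Pr[j\in A]>0$, that
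$$E[m_j\mathbf 1(j\notin B)\mid j\in A]\le2\sqrt\delta\,E[m_j\mid j\in A]. \tag{4}$$

Fix $s\ge0$ and let $g(t)=\Pr[m_j>s\mid t_j=t,\ j\in A]$. Under this conditioning, $A_j$ contains each $i\ne j$ independently with probability $t\Pr[i\in A]$. It can thus be coupled to contain two independent copies of the corresponding set for $t/2$. By submodularity, if the marginal cost of $j$ exceeds $s$ for $A_j$, it does so for both copies. Hence $g(t)\le g(t/2)^2$, and
$$\Pr[m_j>s,\ j\notin B\mid t_j=t,\ j\in A]\le\min\{\delta,g(t)\}\le\sqrt\delta\,g(t/2).$$
Integrating over $t$ gives at most $2\sqrt\delta\int_0^1g(t)\,dt$. Integrating over $s$ gives (4). $\square$

Given a rational plan $p$, let $z(w)$ be the maximizer in (2) for $x=p(w)$ that is returned by a fixed deterministic polynomial time algorithm. Put $\delta=\eta^2/4$. The following rule obeys the plan, except that it skips users whom it would too often wish to cancel.

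**SELECT**$(p)$:

1. Draw one threshold $\theta$ uniformly from $(0,1)$.
2. Call user $j$ a *candidate* if $w_j>0$ and $p_j(w)>\theta$.
3. For each candidate, estimate $e_j=\Pr[z_j(w)\le\theta\mid w_{I_j},\theta]$ by sampling the weights outside $I_j$.
4. Select the candidate if the estimate is at most $3\delta/4$.

We use $O(\delta^{-2}\log(2nU/\zeta))$ samples per estimate. By Hoeffding's inequality, all estimates are then within $\delta/4$ of the truth, except with probability $\zeta/U$. The bits of $\theta$ are generated as comparisons require them.

**Lemma 4** **SELECT**$(p)$ *is a selection rule with profit at least*
$$\frac{G(p)+\eta\|p\|}{1-\eta}-\zeta .$$

**Proof:** Each decision uses only $w_{I_j}$ and coins. For the analysis, replace every estimate that errs by more than $\delta/4$ by the true value. This gives a selection rule $S$ whose profit differs from that of **SELECT** by at most $\zeta$. It takes every candidate with $e_j\le\delta/2$, and none with $e_j>\delta$.

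Let $P$ be the set of candidates and let $T=\{j:z_j(w)>\theta\}$. Averaging over $\theta$ gives
$$E[w(T)]=\|z\|,\qquad E[C(T)]=E[\hat C(z)],\qquad E[w(P\triangle T)]\le\|z-p\| .$$

We first bound the weight of $S$. Every $j\in P\setminus S$ has $e_j>\delta/2$. Both $w_j$ and the event $j\in P$ are determined by $(w_{I_j},\theta)$, so
$$E[w(P\setminus S)]\le\frac2\delta\sum_jE[w_j\mathbf 1(j\in P)\,e_j]=\frac2\delta\,E[w(P\setminus T)] .$$
Since $w(S)\ge w(T)-w(T\setminus P)-w(P\setminus S)$, we obtain
$$E[w(S)]\ge\|z\|-(8/\eta^2)\|z-p\|. \tag{5}$$

Next we bound the cost. Let $S_t=S\cap N_t$, and let $S_{<t}$ be the part of $S$ in rounds before $t$. By monotonicity and submodularity,
$$C(T)\ge C(T\cap S)\ge\sum_tC(T\cap S_t\mid S_{<t}).$$
Condition on $\theta$, the other coins, and the weights of the rounds before $t$. Then $S_{<t}$ is fixed. For $j\in N_t$, the event $j\in S$ depends only on $w_j$, so these events are independent. Also $\Pr[j\notin T\mid j\in S]=E[e_j\mid j\in S]\le\delta$.

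Apply Lemma 3 with $f=C(\cdot\mid S_{<t})$, $A=S_t$ and $B=T\cap S_t$. Take expectations and sum over $t$. Since $2\sqrt\delta=\eta$, this gives
$$E[\hat C(z)]\ge(1-\eta)\,E[C(S)]. \tag{6}$$

By (5) and (6),
$$\begin{aligned}(1-\eta)\,E[w(S)-C(S)]&\ge(1-\eta)\|z\|-E[\hat C(z)]-(8/\eta^2)\|z-p\|\\&=G(p)+\eta\|z\|+\eta^{-2}\|z-p\|\\&\ge G(p)+\eta\|p\|.\qquad\square\end{aligned}$$

### 3.3 Finding a Plan

We still have to maximize $G$. Samples from $\mu$ would miss the rare events that may carry all the profit. We use importance sampling, in the manner of [LS10].

Let $\nu$ be the following distribution: choose one of the $Q$ patterns uniformly, fix the weights it specifies, and draw the others from their own distributions. Its density with respect to $\mu$ is
$$h(w)=\frac1Q\sum_{|J|\le D}\frac1{\mu(w_J)},$$
where $\mu(w_J)$ is the marginal probability of $w_J$.

**FIT**:

1. Draw $w^1,\dots,w^k$ independently from $\nu$.
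2. Return a plan $\hat p$ that maximizes $\displaystyle \hat G(p)=\frac1k\sum_{i=1}^k\frac{\Phi(w^i,p(w^i))}{h(w^i)}$.

Step 2 is a linear program in the coefficients of $p$ and one vector $z^i$ per sample, with epigraph constraints for $\hat C$ and for the absolute values. It can be solved in time polynomial in $b$, $Q$, $k$ and $D$.

**Lemma 5** *There is a sample size $k$, polynomial in $b$, $2^DQ$ and $1/\eta$, for which the following holds with probability at least $1-\zeta/U$. Every plan $p$ satisfies*
$$|\hat G(p)-G(p)|\le\eta\|p\|+\zeta .$$

**Proof:** Let $g$ be any linear combination of the $\chi_\sigma$. Then $g_J=0$ for $|J|>D$. For the other sets $J$,
$$\mu(w_J)\,|g_J(w)|\le E|g_J|\le2^DE|g|.$$
Summing over $J$ gives $|g(w)|\le2^DQ\,h(w)\,E|g|$ for every $w$.

For plans $p$ and $p'$, this applies to $g=w_j(p_j-p_j')$, because each pattern in $p_j$ and $p_j'$ fixes $w_j$. Put $X(w,p)=\Phi(w,p(w))/h(w)$ and $\Lambda=2^DQL$. By (2),
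$$|X(w,p)-X(w,p')|\le\frac{L}{h(w)}\sum_jw_j|p_j(w)-p'_j(w)|\le\Lambda\|p-p'\|. \tag{7}$$

Since $L\ge1$ and $\hat C\ge0$, we have $X(w,0)=0$. Hence $|X(w,p)|\le\Lambda\|p\|$. The mean of $X(\cdot,p)$ under $\nu$ is $G(p)$. For a fixed plan, Hoeffding's inequality therefore gives
$$\Pr\big[|\hat G(p)-G(p)|>\eta\|p\|\big]\le2\exp\big(-k\eta^2/(2\Lambda^2)\big).$$

Restrict the coefficients to a grid of spacing $\zeta/((2\Lambda+1)QU)$. The logarithm of the number of grid plans is polynomial in the stated parameters. So for a polynomial $k$, with probability at least $1-\zeta/U$, every grid plan $p'$ has error at most $\eta\|p'\|$.

Any plan $p$ has a grid plan $p'$ with $\|p-p'\|\le\zeta/(2\Lambda+1)$. By (7), the error at $p$ is at most
$$\eta\|p'\|+2\Lambda\|p-p'\|\le\eta\|p\|+\zeta.\qquad\square$$

**Theorem 6** *Let the utilities be independent with explicit finite supports, let the cost be monotone and submodular, and let the schedule be arbitrary. Suppose $\mathrm{OPT}>0$. For every $\epsilon\in(0,1/2]$ there is a randomized policy, running in time $b^{O(\epsilon^{-1}\log\epsilon^{-1})}$, with expected profit at least $\mathrm{OPT}-\epsilon R^*$.*

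*In particular, for all fixed $\gamma,\epsilon>0$, expected profit $(1-\epsilon)\mathrm{OPT}$ is achievable in polynomial time on instances of margin at least $\gamma$.*

**Proof:** Take $\eta=1/\lceil 11/\epsilon\rceil$. Run **FIT**, and turn **SELECT**$(\hat p)$ into a policy by Lemma 1. Since $D=O(\epsilon^{-1}\log\epsilon^{-1})$, the running time is as claimed.

Suppose the event of Lemma 5 holds. Then $G(\hat p)+\eta\|\hat p\|\ge\hat G(\hat p)-\zeta$. Also $\hat G(\hat p)\ge\hat G(0)=0$. By Lemma 4, the profit is therefore at least $\hat G(\hat p)-3\zeta$. By (3),
$$\hat G(\hat p)\ge\hat G(p^*)\ge G(p^*)-\eta R^*-\zeta\ge\mathrm{OPT}-6\eta R^*-\zeta .$$
The failure of the event costs at most another $\zeta$ in expectation. So the expected profit is at least
$$\mathrm{OPT}-6\eta R^*-5\zeta\ge\mathrm{OPT}-11\eta R^*\ge\mathrm{OPT}-\epsilon R^*.$$
For the last statement, use $\gamma\epsilon$ in place of $\epsilon$. $\square$

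## 4 Analysis for particular networks

In this section every round has one user, and the users are numbered in order of arrival.

### 4.1 Trees

Consider a multicast tree with one user at each node other than the root. Let $M_j(c)$ be the maximum of $\Pr[u_j\ge a](a-c)$ over prices $a$, where making no offer has value 0. Let $\Psi_j(c)$ be a maximizing price, as in [MSV06].

**Theorem 7** *On a tree with one user per round, in any given order, an optimal policy can be computed with $O(n^2)$ arithmetic operations and evaluations of the functions $M_j$ and $\Psi_j$.*

**Proof:** For every node $v$ other than the root, put $V(v,n+1)=0$. If $j$ is not in the subtree of $v$, put $V(v,j)=V(v,j+1)$.

Otherwise let $P$ be the set of nodes on the path from $v$ to $j$, inclusive. Let $c(P)$ be the cost of the edges joining these nodes to their parents, and let $P^+$ be the set of their children outside $P$. Put
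$$\kappa(v,j)=c(P)+V(v,j+1)-\sum_{i\in P,\ i>j}M_i(0)-\sum_{v'\in P^+}V(v',j+1),$$
$$V(v,j)=V(v,j+1)+M_j(\kappa(v,j)).$$

Charge each edge when it is first needed. Call a node *connected* if its whole path to the root has been charged. We claim that, just before user $j$ arrives, the best expected further profit is
$$\sum_{i\ge j\text{ connected}}M_i(0)+\sum_vV(v,j),$$
where $v$ ranges over the unconnected nodes with a connected parent.

The proof is by backward induction on $j$. If $j$ is connected, his answer does not affect the future, and the best price is $\Psi_j(0)$. Otherwise $j$ lies in the subtree of exactly one such $v$. By induction, a sale at price $a$ is then worth $a-\kappa(v,j)$ more than a refusal. So the best price is $\Psi_j(\kappa(v,j))$. In both cases the claim follows.

For each $j$, all the sums can be accumulated in $O(n)$ operations by walking from $j$ to the root. $\square$

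### 4.2 Fixed Routes in a DAG

Once routes may overlap freely, the problem becomes much harder. The proofs of the next two theorems are in the appendices.

**Theorem 8** *Consider fixed routes in a DAG, one user per round, and utilities with at most two values each. Deciding whether $\mathrm{OPT}>0$ is PSPACE-hard under polynomial time Turing reductions. If, for some constant $\rho>0$, a randomized polynomial time policy earns at least $\rho\,\mathrm{OPT}$ on all such instances with $\mathrm{OPT}>0$, then PSPACE = BPP.*

The dependence on $\epsilon$ in Theorem 6 meets a different barrier. Whether bipartite independent sets can be counted by an FPRAS is a long-standing question [DGGJ04]; see [LY26] for a recent subexponential algorithm.

**Theorem 9** *Suppose the guarantee $\mathrm{OPT}-\epsilon R^*$ of Theorem 6 can be met in time polynomial in $b$ and $1/\epsilon$, for fixed routes in a DAG and one user per round. Then there is an FPRAS for the number of independent sets in a bipartite graph.*

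## 5 Discussion

An optimal policy may react to the entire history of sales, and Theorem 8 shows that these reactions can encode polynomial space computation. Theorem 6 shows that all of this is worth at most an $\epsilon$ fraction of the revenue more than a plan of constant degree, followed by one level of simulation.

Our benchmark is the best posted price policy for the given schedule. We do not optimize the schedule, and we do not compete with mechanisms that collect all bids before deciding. Independence is used throughout. Submodularity is essential to Lemmas 2 and 3, so the minimum spanning tree and facility location costs proposed in [MSV06] are not covered. Two further questions remain.

**Question 1:** Can the running time in Theorem 6 be reduced to $f(\epsilon)\,b^{O(1)}$?

**Question 2:** The squaring step uses the optimality of $S^*$. Can a polynomial time policy earn at least $(1-\epsilon)\cdot\text{revenue}-\text{cost}$ of *every* policy?

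## A Proof of Theorem 8

Any assignment of sets of links to users can be realized by fixed routes in a DAG. Put the links in a linear order, and add free links so that each route visits exactly its assigned links, in that order. So we only need to say which users need which links.

**A circuit.** Take a quantified formula $Q_1v_1\cdots Q_mv_m\,\varphi$, where $\varphi$ is a CNF with $k$ clauses. We build a circuit whose gates will be the users. Gate $g$ has a variable $x_g\in\{0,1\}$ and an affine form $\ell_g$ in the variables of its inputs.

| Gate | Form $\ell_g$ |
|---|---|
| literal gates $a_t,\bar a_t$, for $1\le t\le m$ | $\beta_g-\frac12$, where the $\beta_g$ are independent fair bits |
| one gate per clause | (sum of the variables of its literal gates) $-\frac12$ |
| $y_m$ | (sum of the variables of the clause gates) $-(k-\frac12)$ |
| $s_t$, for $1\le t\le m$ | $x_{a_t}+x_{\bar a_t}+x_{y_t}-\frac32$ |
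| $y_{t-1}$, for $1\le t\le m$ | $x_{s_t}-\frac38$ if $Q_t=\exists$, and $x_{s_t}-\frac58$ if $Q_t=\forall$ |

Number the gates $g=1,\dots,n$ as follows: the literal gates, the clause gates, and then $y_m,s_m,y_{m-1},\dots,s_1,y_0$. Every gate has a larger number than its inputs.

The order of *arrival* is different. First comes $y_0$. Then come $a_t,\bar a_t,y_t,s_t$ for $t=1,\dots,m$, and finally the clause gates.

**The pricing instance.** We arrange that selecting the set with indicator vector $x$ gives weight minus cost equal to
$$\sum_g9^{-g}x_g\ell_g(x).$$
Write $\alpha=9^{-g}$. There are three kinds of terms.

- For a term $\alpha x_gx_i$, add $\alpha$ to the weights of $g$ and $i$, and let these two users share a link of cost $\alpha$.
- For a term $-\alpha\theta x_g$, give $g$ a private link of cost $\alpha\theta$.
- For a term $\alpha\beta_gx_g$, add $\alpha\beta_g$ to the weight of $g$.

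A constant weight $c$ arises from a constant utility $c$. A weight uniform on $\{c,c+\alpha\}$ arises from a utility uniform on $\{c+\alpha/2,c+\alpha\}$. By Lemma 1, the optimal profit $V$ of this instance is the best profit of a selection rule.

**Its optimum.** Let $\mathcal F_g$ denote the bits revealed up to and including the arrival of $g$. In order of gate number, define
$$\bar\ell_g=E[\ell_g(x^*)\mid\mathcal F_g],\qquad x_g^*=\mathbf 1(\bar\ell_g>0).$$
For $g=y_{t-1}$, the conditional mean of $x^*_{s_t}$ is a multiple of $1/4$. For every other gate, $\ell_g(x^*)$ is determined by $\mathcal F_g$ and is an odd multiple of $1/2$. Thus $\bar\ell_g$ is always a nonzero multiple of $1/8$.

Let $x$ be any deterministic selection rule, and put $\delta_g=\Pr[x_g\ne x_g^*]$. Then
$$\begin{aligned}E[x_g\ell_g(x)-x_g^*\ell_g(x^*)]&=E[(x_g-x_g^*)\bar\ell_g]+E[x_g(\ell_g(x)-\ell_g(x^*))]\\&\le-\delta_g/8+\sum_{i<g}\delta_i .\end{aligned}$$
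Multiply by $9^{-g}$ and sum over $g$. The coefficient of $\delta_i$ is $-9^{-i}/8+\sum_{g>i}9^{-g}\le0$. So $x^*$ is optimal, and
$$V=\sum_g9^{-g}\,E[\max\{\bar\ell_g,0\}]. \tag{8}$$
In particular, $V$ is a multiple of $\lambda=9^{-n}4^{-m}/8$.

If the bits of $a_t$ and $\bar a_t$ agree, then $x^*_{s_t}$ is their common value. Otherwise they encode a truth value for $v_t$, and $x^*_{s_t}=x^*_{y_t}$. So the conditional mean of $x^*_{s_t}$, given the earlier pairs, is $(1+i)/4$. Here $i$ is the number of truth values of $v_t$ for which $x^*_{y_t}=1$. The thresholds $3/8$ and $5/8$ test whether $i\ge1$ and whether $i=2$, respectively.

By backward induction, whenever the first $t$ pairs encode truth values, $x^*_{y_t}$ is the value of the remaining quantified formula. Hence $x^*_{y_0}=1$ iff the whole formula is true.

Build a second instance from the circuit without the gate $y_0$, and let $V'$ be its optimum. The same argument shows that $V'$ is (8) without its last term. So the formula is true iff $V>V'$.

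**Testing for positive profit.** Let $B$ exceed the sum of the largest utilities of all users. For $\tau>0$, add a new first user with utility $B$. Also add a link of cost $B+\tau$ that every user needs.

If the new user is not served, every nonempty accepting set loses money. If he is served, the best expected profit is $V-\tau$. So the new optimum is $\max\{0,V-\tau\}$.

A test for positive profit therefore determines $V$, by binary search over the odd multiples $\tau$ of $\lambda/2$. It determines $V'$ in the same way. This proves the first statement.

For the second statement, add one more user at the end, with a free route and utility $\rho\lambda/6$. Now $\mathrm{OPT}>0$. A policy that serves the first user with probability $q$ earns at most $q(V-\tau)+\rho\lambda/6$.

Suppose it earns at least $\rho\,\mathrm{OPT}$. Since $|V-\tau|\ge\lambda/2$, we have $q\ge2\rho/3$ if $V>\tau$, and $q\le\rho/3$ if $V<\tau$. Repeated runs of its first round distinguish these cases with high probability. The binary search then decides the formula in BPP. $\square$ (Theorem 8)

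## B Proof of Theorem 9

The reduction uses the sequential variational formula for a partition function; compare [HJ12].

Take a bipartite graph with sides $N$ and $F$. Make each vertex of $F$ a link of cost 1, needed by its neighbors in $N$. The number of independent sets is $2^{|F|}Z$, where $Z=\sum_{S\subseteq N}2^{-C(S)}$.

For $A\subseteq\{1,\dots,j-1\}$, put
$$V_j(A)=\log_2\sum_{S\subseteq\{j,\dots,n\}}2^{-C(A\cup S)}.$$
Then $V_1(\emptyset)=\log_2Z$ and $V_{n+1}(A)=-C(A)$. With $H$ the binary entropy function,
$$V_j(A)=\max_{0\le q\le1}\big\{H(q)+qV_{j+1}(A\cup\{j\})+(1-q)V_{j+1}(A)\big\}. \tag{9}$$

For an integer $k\ge2$, let each utility be uniform on the values $H(q)/q$ for $q=1/k,2/k,\dots,1$. These values decrease in $q$. So the price $H(q)/q$ sells with probability $q$ and earns $H(q)$. Thus $\mathrm{OPT}$ is given by recursion (9) with $q$ restricted to multiples of $1/k$.

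We have $|V_{j+1}(A\cup\{j\})-V_{j+1}(A)|\le|F|$. So the restriction loses at most $H(1/k)+|F|/k$ per step, and
$$0\le\log_2Z-\mathrm{OPT}\le n\big(H(1/k)+|F|/k\big).$$

Round the utilities to within $1/k$ by nonnegative rationals, preserving their strict order. This changes $\mathrm{OPT}$ by at most $n/k$. Add a user with utility 1 and a free route, which raises $\mathrm{OPT}$ by 1 and makes it positive. Every policy now has expected revenue at most $2n+1$.

Given a target error $\alpha>0$, take $k$ and $1/\epsilon$ to be sufficiently large polynomials in $n$, $|F|$ and $1/\alpha$. The assumed policy then has expected profit within $\alpha/2$ of $1+\log_2Z$. Its realized profit is $O(n\log k+|F|)$ in absolute value. So polynomially many simulations estimate $\log_2Z$ to within $\alpha$ with high probability, which gives an FPRAS. $\square$ (Theorem 9)
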